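# Geodesic Steepest Ascent for Polyhedral Concave Functions in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujishige, Murota, and Shioura (2015) showed that steepest ascent for a polyhedral L-concave function follows a shortest path to a nearest maximizer. We ask which functions and norms behave in this way. A polyhedral concave function is called *geodesic* for a norm if, after every linear perturbation, steepest ascent reaches each attainable level along a shortest path. For an arbitrary norm, we prove that a finite-valued function is geodesic if and only if each of its linearity cells is parallel to a subspace with the $1\frac12$-ball property of Banach space theory. The condition remains sufficient for functions with constraints.

For the norm of Fujishige, Murota, and Shioura, the finite-valued geodesic functions are exactly the L$^\natural$-concave ones, and for its dual they are exactly the M$^\natural$-concave ones. The same holds for functions on a full-dimensional polytope, where shortest paths to the maximizers alone suffice. In dimension at least four, exactly four permutation-invariant norms, up to scaling, make all separable polyhedral concave functions geodesic. They give L$^\natural$-concavity, M$^\natural$-concavity, and the signed versions of the two. Among irreducible reflection arrangements, only the classical ones admit a norm for which all the associated L-concave functions are geodesic.

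## 1 Introduction

Hassin's dual algorithm for minimum cost flows [8], and its extension to submodular flows by Chung and Tcha [1], are steepest ascent algorithms for polyhedral L-concave functions. Fujishige, Murota, and Shioura [6] proved that steepest ascent for such functions makes no detour: it ends at a nearest maximizer, and its step lengths add up to the distance from the initial point. A general concave function does not have this *geodesic property*.

Results of this kind have been obtained in discrete convex analysis one class at a time, each with its own norm and exchange inequality. They cover L$^\natural$-convex functions on the integer lattice [12, 18], M-convex functions [15, 21], jump systems [14], directed discrete midpoint convex functions [22], and L-convex functions on graph structures [9]. All of these are sufficient conditions. For the greedy algorithm one knows more, since its correctness under all linear weights characterizes matroids [3] and valuated matroids [2]. It is natural to ask for the corresponding characterization for steepest ascent, and to ask whether other norms would lead to other theories. Some invariance, such as invariance under linear perturbation, has to be required, because the geodesic property of a single function survives under ordinal relaxations of L$^\natural$-convexity [19].

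In this paper, we study these questions for polyhedral concave functions and arbitrary norms. We call a function geodesic if, after every linear perturbation, steepest ascent approaches every upper level set at unit speed. This is the same as saying that after travelling a length $t$, the algorithm has maximized the function over the ball of radius $t$ around its initial point. We obtain four results.

First, a finite-valued function is geodesic if and only if every cell of linearity is parallel to a subspace with the $1\frac12$-ball property (Theorem 3.3). This property was introduced by Yost [23] in approximation theory. The cell condition is sufficient for every effective domain. If a function is not geodesic, then no other method moving at unit speed is optimal at all times either.

Second, the weaker requirement that only the maximizers be reached along shortest paths is invariant under conjugacy: it holds for a function and a norm exactly when it holds for the conjugate function and the dual norm (Theorem 4.1). It already forces the cell condition on all bounded cells in the interior of the domain (Theorem 4.2).

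Third, we prove the converse of the theorem of [6]. Among finite-valued functions, and among functions on a full-dimensional polytope, L$^\natural$-concavity is equivalent to the geodesic property for the norm used in [6]. On a full-dimensional polytope the weaker requirement suffices. Three other norms characterize M$^\natural$-concavity and the two signed versions in the same way (Theorem 5.2).

Fourth, these four norms are forced. In dimension at least four they are, up to scaling, the only permutation-invariant norms for which all separable polyhedral concave functions are geodesic (Theorem 6.2). Without any symmetry, only finitely many norms in each dimension, up to linear isometry, admit a geodesic function on a full-dimensional polytope (Theorem 6.1). Iwamasa [11] recently developed discrete convex analysis over classical root systems and noted that most of his results on L-convexity extend to the exceptional types. We show that the geodesic property does not extend to them, whatever norm is chosen (Theorem 6.5).

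A related question, whether an incremental path agrees with a norm-constrained solution path, has been studied in statistics for least squares and the $\ell_1$-norm [4]. We are not aware of an earlier connection between steepest ascent and the $1\frac12$-ball property. Our results concern the trajectory, and we do not claim a polynomial bound on the number of iterations.

Section 2 collects facts on cells and subspaces. The characterization is proved in Section 3, and the weaker requirement is treated in Section 4. Section 5 deals with L$^\natural$- and M$^\natural$-concave functions, and Section 6 with the classification of norms.

## 2 Preliminaries on Cells and Norms

Let $V=\{1,\dots,n\}$. We write $\langle x,p\rangle=x^{\mathrm T}p$, denote the characteristic vector of $X\subseteq V$ by $\chi_X$, and put $\chi_i=\chi_{\{i\}}$ and $\mathbf 1=\chi_V$. Standard facts of convex analysis can be found in [20].

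### 2.1 Polyhedral Concave Functions

Throughout, $g:\mathbb R^V\to\mathbb R\cup\{-\infty\}$ is a polyhedral concave function with $\operatorname{dom}g\ne\emptyset$. For $x\in\mathbb R^V$, put
$$
g[-x](p)=g(p)-\langle x,p\rangle,\qquad F(x)=\arg\max g[-x],\qquad g^\circ(x)=\inf_p\{\langle x,p\rangle-g(p)\}.
$$
The conjugate $g^\circ$ is polyhedral concave, and $F(x)\neq\emptyset$ if and only if $x\in\operatorname{dom}g^\circ$. With $\partial g(p)=\{x\mid p\in F(x)\}$, we have $\partial g^\circ(x)=F(x)$ and
$$
g'(p;d)=\inf\{\langle y,d\rangle\mid y\in\partial g(p)\}.\tag{2.1}
$$

The nonempty sets $F(x)$ are the *cells* of $g$. They form a finite polyhedral complex covering $\operatorname{dom}g$, and $g$ is affine on each of them. Cells of dimension $0$, $1$, and $n-1$ are called *vertices*, *edges*, and *walls*. We denote by $U_F$ the linear subspace parallel to the affine hull $\operatorname{aff}F$ of a cell $F$.

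For $p$ in the relative interior $\operatorname{ri}F$, the set $F^*=\partial g(p)$ depends only on $F$. The map $F\mapsto F^*$ is an inclusion-reversing bijection onto the cells of $g^\circ$, and
$$
U_{F^*}=U_F^\perp.\tag{2.2}
$$
If $\operatorname{dom}g$ is a full-dimensional polytope, then $g^\circ$ is finite-valued and each of its cells has a vertex.

### 2.2 Admissible Subspaces

Fix a norm $\|\cdot\|$ with unit ball $K$. Its dual norm $\|\cdot\|_*$ has unit ball $K^\circ$, and the two distance functions are written $\operatorname{dist}$ and $\operatorname{dist}_*$. For $v\neq\mathbf 0$, let
$$J(v)=\{b\in K^\circ\mid\langle b,v\rangle=\|v\|\}$$
be the subdifferential of the norm at $v$. For a linear subspace $U$, we have
$$
\operatorname{dist}_*(b,U^\perp)=\max\{\langle b,u\rangle\mid u\in K\cap U\}.
$$

We say that $U$ is *admissible* if it satisfies the following condition.

**(A1)** Every $v$ can be written as $v=r+u$ with $u\in U$, $\|r\|=\operatorname{dist}(v,U)$, and $\|v\|=\|r\|+\|u\|$.

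This is Godini's form [7] of the $1\frac12$-ball property [23]. Its invariance under duality is known [23]. We prove it together with the reformulation (A3) that we need.

**Lemma 2.1.** *Condition (A1) is equivalent to each of the following.*

**(A2)** *If $\|v\|=1$ and $b\in J(v)$, then $\operatorname{dist}(v,U)=1$ or $\operatorname{dist}_*(b,U^\perp)=1$.*

**(A3)** *If $v\notin U$, $b\in J(v)$, and $w\in K^\circ\cap U^\perp$ satisfies $\langle w,v\rangle=\operatorname{dist}(v,U)$, then some $d\in K$ satisfies $\langle b,d\rangle=\langle w,d\rangle=1$.*

*In particular, $U$ is admissible for $\|\cdot\|$ if and only if $U^\perp$ is admissible for $\|\cdot\|_*$.*

*Proof.* [(A1)⇒(A3)] Take $d=r/\|r\|$.

[(A3)⇒(A2)] Suppose that $\|v_0\|=1$ and $b_0\in J(v_0)$, and that $\sigma=\operatorname{dist}(v_0,U)$ and $\rho=\operatorname{dist}_*(b_0,U^\perp)$ are both less than one. Fix $0<\mu<1-\rho$, and let $v$ maximize the concave function
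$$f(v)=\langle b_0,v\rangle-\mu\operatorname{dist}(v,U)$$
over $K$. Then $f(v)\ge1-\mu\sigma>\rho$, so $v\notin U$. By the optimality condition, there is $w\in K^\circ\cap U^\perp$ with $\langle w,v\rangle=\operatorname{dist}(v,U)$ such that $v$ maximizes $\langle b_0-\mu w,\cdot\rangle$ over $K$. Thus $(b_0-\mu w)/f(v)\in J(v)$. The vector $d$ given by (A3) satisfies
$$f(v)=\langle b_0-\mu w,d\rangle\le1-\mu<1-\mu\sigma,$$
a contradiction.

[(A2)⇒(A1)] For $0<\theta<1$, let $u_\theta$ minimize $\|v-u\|+\theta\|u\|$ over $U$, and put $r_\theta=v-u_\theta$. If $r_\theta\ne\mathbf 0$, then some $b\in J(r_\theta)$ satisfies $\operatorname{dist}_*(b,U^\perp)\le\theta$. Hence (A2) gives $\|r_\theta\|=\operatorname{dist}(v,U)$, which is also true if $r_\theta=\mathbf 0$. Since $\|r_\theta\|+\theta\|u_\theta\|\le\|v\|$, a limit point as $\theta\uparrow1$ gives (A1).

The last assertion follows from the symmetry of (A2). □

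**Lemma 2.2.**

(i) *An admissible subspace $U$ is also admissible within any subspace containing $U$, with the restricted norm.*

(ii) *For $\|u\|=1$, the line $\mathbb Ru$ is admissible if and only if, for every $v$, all one-sided slopes of $t\mapsto\|v+tu\|$ lie in $\{0,\pm1\}$.*

(iii) *If $\|a\|_*=1$ and the hyperplane $a^\perp$ is admissible, then $\langle a,v\rangle\in\{0,\pm1\}$ for every extreme point $v$ of $K$.*

*Proof.* Claim (i) is immediate from (A1). For a line, (A1) says that $\|v+tu\|$ is its minimum value plus the distance from $t$ to the set of minimizers. This gives (ii). In (iii), the decomposition (A1) of an extreme point has $r=\mathbf 0$ or $u=\mathbf 0$, and $\|r\|=|\langle a,v\rangle|$. □

## 3 Steepest Ascent Algorithm for Polyhedral Concave Functions

### 3.1 Algorithm

Let $h$ be a polyhedral concave function and $p\in\operatorname{dom}h$. By (2.1) and the minimax theorem, the *slope* of $h$ at $p$ is
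$$
s(p)=\max_{d\in K}h'(p;d)=\min_{y\in\partial h(p)}\|y\|_*.
$$
It vanishes exactly at the maximizers of $h$. If $s(p)>0$, then a vector $d\in K$ with $h'(p;d)=s(p)$ is a *steepest direction*; it has norm one. As in [6], put
$$
\bar c(p;d)=\sup\{\lambda\ge0\mid h(p+\lambda d)=h(p)+\lambda h'(p;d)\}.
$$
A *steepest step* is a move from $p$ to $p+\lambda d$, where $d$ is a steepest direction and $\lambda$ is a real number with $0<\lambda\le\bar c(p;d)$.

**Steepest Ascent Algorithm**

**Step 0:** Take $p_1\in\operatorname{dom}h$, and set $k:=1$.

**Step 1:** If $s(p_k)=0$, output $p_k$. Otherwise, choose a steepest direction $d_k$ at $p_k$.

**Step 2:** Set $\lambda_k:=\bar c(p_k;d_k)$. If $\lambda_k=+\infty$, output the ray from $p_k$ in direction $d_k$.

**Step 3:** Set $p_{k+1}:=p_k+\lambda_kd_k$ and $k:=k+1$, and return to Step 1. □

The next two elementary facts require nothing of the function or the norm.

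**Proposition 3.1.** *For a steepest step, $p+\lambda d$ maximizes $h$ over $p+\lambda K$, and $s(p+\lambda d)\le s(p)$. If $\lambda<\bar c(p;d)$, then $d$ is a steepest direction at $p+\lambda d$.*

*Proof.* Take $y\in\partial h(p)$ with $\|y\|_*=s(p)$. For $q\in p+\lambda K$, we have
$$h(q)\le h(p)+\langle y,q-p\rangle\le h(p)+\lambda s(p),$$
with equality throughout at $q=p+\lambda d$. Hence $y\in\partial h(p+\lambda d)$, and the assertions follow. □

**Proposition 3.2.** *If the lexicographically smallest steepest direction is chosen in Step 1, then the algorithm stops after finitely many iterations.*

*Proof.* Suppose that $s(p_{k+1})=s(p_k)$. For small $\varepsilon>0$, concavity shows that $(\lambda_kd_k+\varepsilon d_{k+1})/(\lambda_k+\varepsilon)$ is a steepest direction at $p_k$. Also, $d_{k+1}\ne d_k$ by the choice of $\lambda_k$. Hence $d_{k+1}$ is lexicographically larger than $d_k$. Together with Proposition 3.1, this shows that the pair $(-s(p_k),d_k)$ increases strictly in the lexicographic order. This pair depends only on the cell containing $p_k$ in its relative interior, and there are finitely many cells. □

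### 3.2 Geodesic Property

We say that $g$ is *geodesic* for $\|\cdot\|$ if
$$
\operatorname{dist}(p+\lambda d,C)=\max\{\operatorname{dist}(p,C)-\lambda,\,0\}\tag{3.1}
$$
holds for every $x\in\mathbb R^V$, every nonempty level set $C=\{q\mid g[-x](q)\ge\alpha\}$, and every steepest step of $g[-x]$. Taking $C=F(x)$, we see that a terminating run then ends at a nearest maximizer, and that $\sum_k\lambda_k=\operatorname{dist}(p_1,F(x))$.

The following is our main theorem.

**Theorem 3.3.** *Let $\|\cdot\|$ be any norm and $g$ a polyhedral concave function. Consider the following conditions.*

(a) *$g$ is geodesic.*

(b) *For every $x\in\mathbb R^V$ and $p\in\operatorname{dom}g$, there is a $1$-Lipschitz path $q:[0,\infty)\to\mathbb R^V$ such that $q(t)$ maximizes $g[-x]$ over $p+tK$ for every $t\ge0$.*

(c) *$U_F$ is admissible for every cell $F$ of $g$.*

*Then (c) ⇒ (a) ⇔ (b). Moreover, (a) implies that $U_F$ is admissible for every cell $F$ meeting the interior of $\operatorname{dom}g$. In particular, the three conditions are equivalent if $g$ is finite-valued.*

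Condition (b) does not refer to any algorithm. It shows that no rule for breaking ties or restricting directions gives optimality at all times on a larger class of functions. Condition (c) refers only to the directions of the cells, and not to their positions or to the values of $g$. By (2.2) and Lemma 2.1, it holds for $(g,\|\cdot\|)$ if and only if it holds for $(g^\circ,\|\cdot\|_*)$.

**Remark 3.4.** Some hypothesis on the domain is needed for (a) ⇒ (c). A function whose domain is a segment is geodesic for every norm. □

### 3.3 Proof

For fixed $p\in\operatorname{dom}g$, let $M(t,x)$ be the maximum of $g[-x]$ over $p+tK$, and let $Q(t,x)$ be the nonempty compact convex set of maximizers. Denote by (b′) the weakening of (b) in which, for each $p$, the path is required only for almost every $x$.

**Lemma 3.5.** *Condition (c) implies (b′).*

*Proof.* For a cell $F$, put $t_F=\operatorname{dist}(p,\operatorname{aff}F)$ and $R_F=(p+t_FK)\cap\operatorname{aff}F$. Applying (A1) to the vectors $q-p$ with $q\in\operatorname{aff}F$, we obtain
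$$
(p+tK)\cap\operatorname{aff}F=R_F+(t-t_F)(K\cap U_F)\qquad(t\ge t_F).\tag{3.2}
$$
Choose $y_F\in F^*$, so that $g-\langle y_F,\cdot\rangle$ is constant on $F$. Almost every linear function has a unique maximizer on a given compact convex set. Hence, for almost every $x$ and all cells $F$, the function $\langle y_F-x,\cdot\rangle$ has unique maximizers $r_F$ on $R_F$ and $u_F$ on $K\cap U_F$. Fix such an $x$.

Let $q\in Q(t,x)$, and let $F$ be the cell with $q\in\operatorname{ri}F$. Then $q$ is a local, and hence global, maximizer of $\langle y_F-x,\cdot\rangle$ on the set (3.2). Therefore
$$
q=r_F+(t-t_F)u_F.\tag{3.3}
$$
Thus the convex set $Q(t,x)$ is finite, and so it is a single point $q(t)$.

Since $g$ is continuous on its closed domain, the concave function $M(\cdot,x)$ is continuous on $[0,\infty)$. By uniqueness of the maximizer, $q(\cdot)$ is continuous as well. At each $t$ it agrees with one of the finitely many affine maps (3.3), and two distinct affine maps agree for at most one value of $t$. Hence $q(\cdot)$ is piecewise affine with velocities $u_F\in K$, and is $1$-Lipschitz. □

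**Lemma 3.6.** *Condition (b′) implies (a).*

*Proof.* Fix $p\in\operatorname{dom}g$ and $0\le\lambda\le t$. The function $M(t,\cdot)$ is finite and convex, and its subdifferential at $x$ is $-Q(t,x)$. By (b′), the locally Lipschitz function $M(t,\cdot)-M(\lambda,\cdot)$ has a gradient of norm at most $t-\lambda$ almost everywhere. It is therefore $(t-\lambda)$-Lipschitz with respect to $\|\cdot\|_*$. Its directional derivative at an arbitrary $x$ in direction $-c$ gives
$$
\max_{q\in Q(\lambda,x)}\langle c,q\rangle\le\max_{q\in Q(t,x)}\langle c,q\rangle+(t-\lambda)\|c\|_*\qquad(c\in\mathbb R^V).
$$
Thus, for every $x$,
$$
Q(\lambda,x)\subseteq Q(t,x)+(t-\lambda)K.\tag{3.4}
$$

Now consider a steepest step of $g[-x]$ from $p$ to $p+\lambda d$, and a nonempty level set $C$. Put $t=\operatorname{dist}(p,C)$. By Proposition 3.1, $p+\lambda d\in Q(\lambda,x)$. If $t\le\lambda$, this point lies in $C$. Otherwise, $Q(t,x)\subseteq C$ and (3.4) give $\operatorname{dist}(p+\lambda d,C)\le t-\lambda$. The reverse inequality is the triangle inequality. □

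**Lemma 3.7.** *If $g$ is geodesic and a cell $F$ meets the interior of $\operatorname{dom}g$, then $U_F$ is admissible.*

*Proof.* We begin with an observation. Suppose that $C$ is a level set and that $a\in K^\circ$ satisfies
$$
\langle a,q'-p\rangle\ge\operatorname{dist}(p,C)>0\qquad(q'\in C).\tag{3.5}
$$
Then $\operatorname{dist}(p+\lambda d,C)\ge\operatorname{dist}(p,C)-\lambda\langle a,d\rangle$. Hence (3.1) forces $\langle a,d\rangle=1$ for every steepest direction $d$ at $p$.

We verify (A3) for $U=U_F$. Let $v,b,w$ be as in that condition. Choose $z$ with $F=F(z)$, and $q\in\operatorname{ri}F$ in the interior of $\operatorname{dom}g$. Put $p=q-\delta v$, where $\delta>0$ is so small that $p\in\operatorname{dom}g$ and $\operatorname{dist}(p,F)=\delta\operatorname{dist}(v,U)$. Then (3.5) holds for $C=F$ and $a=w$. Hence every steepest direction $d$ of $g[-z]$ at $p$ satisfies $\langle w,d\rangle=1$.

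For $\varepsilon>0$, define
$$h_\varepsilon=g[-z]+\varepsilon\langle b,\cdot\rangle,\qquad C_\varepsilon=\{q'\mid h_\varepsilon(q')\ge h_\varepsilon(q)\}.$$
Since $q$ maximizes $g[-z]$, every $q'\in C_\varepsilon$ satisfies $\langle b,q'-q\rangle\ge0$, that is, $\langle b,q'-p\rangle\ge\delta\|v\|$. As $q\in C_\varepsilon$, we have $\operatorname{dist}(p,C_\varepsilon)=\delta\|v\|$, and (3.5) holds for $C=C_\varepsilon$ and $a=b$. Hence a steepest direction $d_\varepsilon$ of $h_\varepsilon$ at $p$ satisfies $\langle b,d_\varepsilon\rangle=1$.

Let $d$ be a limit point of $d_\varepsilon$ as $\varepsilon\downarrow0$. Since $g'(p;\cdot)$ is upper semicontinuous, $d$ is a steepest direction of $g[-z]$ at $p$. Therefore $\langle b,d\rangle=\langle w,d\rangle=1$. □

It remains to prove (a) ⇒ (b). Run the algorithm on $g[-x]$ from $p$ with the rule of Proposition 3.2. Parametrize the trajectory, including a final ray, by length, and keep it constant after a maximizer is reached. Call this path $q(\cdot)$. The level set $C=\{q'\mid g[-x](q')\ge M(t,x)\}$ satisfies $\operatorname{dist}(p,C)\le t$, so repeated use of (3.1) gives $q(t)\in C$. This proves (b) and completes the proof of Theorem 3.3.

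## 4 Variant of the Geodesic Property

The shortest-path theorem of [6] is stated for the set of maximizers only. Accordingly, we say that $g$ is *weakly geodesic* if (3.1) holds for $C=F(x)$, for every $x\in\operatorname{dom}g^\circ$ and every steepest step of $g[-x]$.

### 4.1 Conjugacy and Necessity

**Theorem 4.1.** *A polyhedral concave function $g$ is weakly geodesic for $\|\cdot\|$ if and only if $g^\circ$ is weakly geodesic for $\|\cdot\|_*$.*

*Proof.* Let $p\in\operatorname{dom}g$ and $x\in\operatorname{dom}g^\circ$ satisfy $p\notin F(x)$, or equivalently $x\notin\partial g(p)$. By (2.1), the sets
$$
D=\arg\max_{d\in K}\ \inf_{y\in\partial g(p)}\langle y-x,d\rangle,\qquad
A=\arg\max_{a\in K^\circ}\ \inf_{q\in F(x)}\langle a,q-p\rangle
$$
consist of the steepest directions of $g[-x]$ at $p$ and of $g^\circ[-p]$ at $x$, respectively. Moreover, $-A$ is the subdifferential of $\operatorname{dist}(\cdot,F(x))$ at $p$. The derivative of this distance in direction $d$ is thus $-\min_{a\in A}\langle a,d\rangle$.

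By Proposition 3.1, a steepest direction stays steepest throughout a step. Hence $g$ is weakly geodesic if and only if, for all such pairs $(p,x)$,
$$
\langle a,d\rangle=1\qquad(a\in A,\ d\in D).
$$
This condition is symmetric in $g$ and $g^\circ$. □

**Theorem 4.2.** *Let $g$ be weakly geodesic, and let $F$ be a cell. Then $U_F$ is admissible in each of the following cases.*

(i) *$F$ is bounded and contained in the interior of $\operatorname{dom}g$.*

(ii) *$g$ is finite-valued and $F$ is an edge with an endpoint.*

(iii) *$\operatorname{dom}g$ is a full-dimensional polytope and $F$ is a wall.*

The proof uses two lemmas, in which $g$ is assumed to be weakly geodesic. The first says that a face of a cell can be reached by way of a nearest point of that cell.

**Lemma 4.3.** *For cells $F'\subseteq F$ and $p\in\operatorname{dom}g$, there is $p'\in F$ with*
$$
\|p'-p\|=\operatorname{dist}(p,F),\qquad\operatorname{dist}(p,F')=\|p'-p\|+\operatorname{dist}(p',F').
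$$

*Proof.* Write $F=F(z)$ and $F'=F(z')$, and put $z_\varepsilon=(1-\varepsilon)z+\varepsilon z'$. Then $F(z_\varepsilon)=F'$ for $0<\varepsilon<1$.

Let $q\in\operatorname{dom}g\setminus F$. Every steepest direction of $g[-z_\varepsilon]$ at $q$ decreases $\operatorname{dist}(\cdot,F')$ at unit rate. A limit point $d$ of these directions, as $\varepsilon\downarrow0$, is a steepest direction of $g[-z]$. Hence $d$ is feasible at $q$, and it decreases both $\operatorname{dist}(\cdot,F)$ and $\operatorname{dist}(\cdot,F')$ at unit rate.

It follows that, for $0<\theta<1$, a minimizer of
$$\operatorname{dist}(q,F)+\operatorname{dist}(q,F')+2\theta\|q-p\|$$
over $q\in\operatorname{dom}g$ lies in $F$. Comparing with $q=p$ and letting $\theta\uparrow1$, we find $p'\in F$ with
$$
\bigl(\|p'-p\|-\operatorname{dist}(p,F)\bigr)+\bigl(\|p'-p\|+\operatorname{dist}(p',F')-\operatorname{dist}(p,F')\bigr)\le0.
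$$
Both terms are nonnegative, so both vanish. □

**Lemma 4.4.** *Let $F$ be an edge with an endpoint $q_1$. Let $q\in\operatorname{ri}F$ and $u=(q_1-q)/\|q_1-q\|$. If $q-v\in\operatorname{dom}g$, then $\varphi(t)=\|v+tu\|$ has no one-sided slope in the interval $(0,1)$.*

*Proof.* Put $p=q-\delta v$, where $\delta>0$ is so small that all points of $\operatorname{aff}F$ nearest to $p$ lie in $\operatorname{ri}F$. Apply Lemma 4.3 with $F'=\{q_1\}$, and write $p'=q+\delta t_0u$ and $q_1=q+\delta t_1u$. Then $t_0$ minimizes $\varphi$, we have $t_1>t_0$, and $\varphi(t_1)=\varphi(t_0)+t_1-t_0$. As $\varphi$ is convex and $1$-Lipschitz, its slope is $1$ to the right of $t_0$ and nonpositive to the left. □

*Proof of Theorem 4.2.* [Proof of (ii)] Lemma 4.4 applies to every $v$. Applying it also to $-v$ excludes slopes in $(-1,0)$. Now use Lemma 2.2 (ii).

[Proof of (iii)] By Theorem 4.1, Claim (ii) applies to the edge $F^*$ of $g^\circ$. The claim follows from (2.2) and Lemma 2.1.

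[Proof of (i)] Suppose that (A2) fails for $U=U_F$ and a unit vector $v$. Choose $u_0\in U$ with $\|v-u_0\|<1$. Then $\langle b,u_0\rangle>0$ for all $b\in J(v)$. The convex function $\operatorname{dist}_*(\cdot,U^\perp)$ is at most one on $J(v)$, and less than one at some point of $J(v)$. Hence it is less than one on $B=\operatorname{ri}J(v)$.

Starting from $q_0\in\operatorname{ri}F$, move in direction $u_0$ to the relative boundary of $F$. Then repeat the following operation. Let $F'$ be the face containing the current point in its relative interior. If $B\cap U_{F'}^\perp=\emptyset$, then separation gives $u\in U_{F'}$ with $\langle b,u\rangle>0$ for all $b\in B$, and we move in direction $u$ to the relative boundary of $F'$.

The dimension of $F'$ decreases each time, so we stop, at a vertex at the latest. We obtain a face $F'$, a point $q\in F'$, and a vector $\bar b\in B\cap U_{F'}^\perp$ such that
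$$
\langle b,q-q_0\rangle>0\qquad(b\in J(v)).\tag{4.1}
$$

Put $p=q-\delta v\in\operatorname{dom}g$ with small $\delta>0$. Since $\langle\bar b,q'-p\rangle=\delta$ for all $q'\in F'$, we have $\operatorname{dist}(p,F')=\delta$. By (4.1), moving from $q$ toward $q_0$ decreases the distance from $p$, so $\operatorname{dist}(p,F)<\delta$. Lemma 4.3 therefore gives distinct points $p'\in F$ and $q'\in F'$ with
$$
\|p'-p\|+\|q'-p'\|=\delta=\langle\bar b,q'-p\rangle.
$$
Thus $\langle\bar b,q'-p'\rangle=\|q'-p'\|$. Since $q'-p'\in U\setminus\{\mathbf 0\}$, we get $\operatorname{dist}_*(\bar b,U^\perp)=1$, a contradiction. □

### 4.2 A Bad Instance

The two properties can differ when cells are unbounded. Consider
$$g(p)=p(1)-|2p(1)+p(2)|$$
on $\mathbb R^2$. Every perturbation of $g$ that has a maximizer depends only on $2p(1)+p(2)$. Hence $g$ is weakly geodesic for every norm.

For the $\ell_\infty$-norm, however, its wall is not admissible, by Lemma 2.2 (iii). Starting from $(-3,0)$, the algorithm moves a length $2$ in direction $(1,1)$ and then follows the direction $(1/2,-1)$. After a total length $6$ it is at $(1,-2)$, whose distance from the initial point is only $4$.

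## 5 Characterization of L$^\natural$- and M$^\natural$-concave Functions

Put $\tilde V=V\cup\{0\}$. We consider $\|\cdot\|_\infty$, $\|\cdot\|_1$, and the dual pair
$$
\|p\|_{\mathrm L}=\max_{i,j\in\tilde V}\bigl(p(i)-p(j)\bigr)\quad\text{with }p(0)=0,
$$
$$
\|x\|_{\mathrm M}=\frac12\sum_{i\in\tilde V}|x(i)|\quad\text{with }x(0)=-\langle\mathbf 1,x\rangle.
$$
The first is the norm $\|p\|_\infty^++\|p\|_\infty^-$ of [6], whose unit ball is the convex hull of the vectors $\pm\chi_X$. Define
$$
\Phi_A=\{\pm\chi_i\}\cup\{\chi_i-\chi_j\mid i\ne j\},\qquad
\Phi_B=\{\pm\chi_i\}\cup\{\pm\chi_i\pm\chi_j\mid i\neq j\}.
$$

A polyhedral concave function is L$^\natural$-concave if and only if each of its cells is defined by inequalities with normals in $\Phi_A$. The polyhedral M$^\natural$-concave functions are the conjugates of these functions. For both facts, see [17] and [16, Chapters 7 and 8]. Replacing $\Phi_A$ by $\Phi_B$ defines what we call *signed L-concave* and *signed M-concave* functions. Their convex counterparts are studied in [5, 11].

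A polyhedron is defined by inequalities with normals in $\Phi\in\{\Phi_A,\Phi_B\}$ if and only if $U_F^\perp$ is spanned by a subset of $\Phi$ for each of its faces $F$. By (2.2), the four classes are therefore described by the last column of Table 1.

Table 1: The four norms and their classes.

| Norm | Class | Condition on every cell $F$ |
|---|---|---|
| $\Vert\cdot\Vert_{\mathrm L}$ | L$^\natural$-concave | $U_F^\perp$ is spanned by a subset of $\Phi_A$ |
| $\Vert\cdot\Vert_{\mathrm M}$ | M$^\natural$-concave | $U_F$ is spanned by a subset of $\Phi_A$ |
| $\Vert\cdot\Vert_\infty$ | signed L-concave | $U_F^\perp$ is spanned by a subset of $\Phi_B$ |
| $\Vert\cdot\Vert_1$ | signed M-concave | $U_F$ is spanned by a subset of $\Phi_B$ |

**Proposition 5.1.** *For each norm in Table 1, the admissible subspaces are exactly those satisfying the condition in the last column.*

*Proof.* By Lemma 2.1, it suffices to prove sufficiency for $\|\cdot\|_\infty$ and $\|\cdot\|_{\mathrm L}$, and necessity for their duals.

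[Sufficiency] Let $\|v\|=1$, and suppose that $\|v-u\|<1$ for some $u\in U$. For (A2), it suffices to find $u'\in K\cap U$ with $\langle b,u'\rangle=1$ for all $b\in J(v)$.

For $\|\cdot\|_\infty$, the subspace $U$ is given by equations $p(i)=0$ and $p(i)=\pm p(j)$. The sign vector $u'$ of $u$ lies in $U$, and it agrees with $v$ wherever $|v(i)|=1$, as required.

For $\|\cdot\|_{\mathrm L}$, the subspace $U$ is given by equations $p(i)=p(j)$ with $i,j\in\tilde V$. Let $I$ and $I'$ be the subsets of $\tilde V$ on which $v$ is largest and smallest, respectively. Then $J(v)$ is the convex hull of the functionals $p\mapsto p(i)-p(j)$ with $i\in I$ and $j\in I'$, and $u(i)>u(j)$ for all such pairs. Put $X=\{k\in\tilde V\mid u(k)\ge\min_{i\in I}u(i)\}$. The vector $u'(k)=\chi_X(k)-\chi_X(0)$ has the required properties.

[Necessity] The subspace $U$ is spanned by its nonzero vectors of minimal support. For $\|\cdot\|_{\mathrm M}$, we take supports in $\tilde V$. Let $u$ be such a vector, and let $v$ have support strictly contained in that of $u$. In the decomposition (A1) of $v$, the component in $U$ is supported within the support of $v$, and so it vanishes. Therefore
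$$
\|v\|=\operatorname{dist}(v,U)\le\|v-u\|.\tag{5.1}
$$

For $\|\cdot\|_1$, take $v=u-u(i)\chi_i$. Then (5.1) gives $\sum_{j\ne i}|u(j)|\le|u(i)|$ for every $i$ in the support of $u$. Hence $u$ is parallel to a vector in $\Phi_B$.

For $\|\cdot\|_{\mathrm M}$, suppose that the support has at least three elements. Replacing $u$ by $-u$ if necessary, we have $0<u(i)\le u(j)$ for some distinct $i,j\in\tilde V$. The vector $v=u-u(i)(\chi_i-\chi_j)$, formed in $\mathbb R^{\tilde V}$, satisfies
$$\|v\|_{\mathrm M}\ge u(i)+u(j)>u(i)=\|v-u\|_{\mathrm M},$$
contrary to (5.1). Hence $u$ is parallel to a vector in $\Phi_A$. □

**Theorem 5.2.** *Consider a norm and its class in Table 1, and let $g$ be polyhedral concave.*

(i) *If $g$ belongs to the class, then it is geodesic.*

(ii) *If $g$ is finite-valued and geodesic, then it belongs to the class.*

(iii) *If $g$ is weakly geodesic, and $\operatorname{dom}g$ or $\operatorname{dom}g^\circ$ is a full-dimensional polytope, then $g$ belongs to the class.*

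*Proof.* Claims (i) and (ii) follow from Theorem 3.3 and Proposition 5.1.

For (iii), we may assume $n\ge2$. By Theorem 4.1, it suffices to consider $\|\cdot\|_1$ and $\|\cdot\|_{\mathrm M}$. Every cell $F$ has a vertex, so $U_F$ is spanned by the directions of its edges. We must show that each unit edge direction $u$ is parallel to a vector in $\Phi_B$ or $\Phi_A$, respectively. If $\operatorname{dom}g^\circ$ is a full-dimensional polytope, this follows from Theorem 4.2 (ii) and Proposition 5.1.

If $\operatorname{dom}g$ is a full-dimensional polytope, then the edge has two endpoints. By Lemma 4.4, the slopes of $t\mapsto\|v+tu\|$ lie in $\{0,\pm1\}$ for all $v$ in a nonempty open set. Choose $v$ in this set so that the ratios $v(i)/u(i)$ are distinct for $i$ in the support of $u$, taken in $\tilde V$ for $\|\cdot\|_{\mathrm M}$. The slope then rises from $-1$ to $1$ by one jump for each such $i$, of size proportional to $|u(i)|$. Hence the support has at most two elements, and the nonzero components have equal absolute values. □

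**Remark 5.3.** Let $g$ be L$^\natural$-concave. The hyperplanes $d(i)=d(j)$ with $i,j\in\tilde V$ divide the unit ball of $\|\cdot\|_{\mathrm L}$ into simplices whose nonzero vertices have the form $\pm\chi_X$. On the relative interior of each such simplex, and of each of its faces, $g'(p;\cdot)$ is linear or $-\infty$. Hence some $\pm\chi_X$ is a steepest direction whenever $s(p)>0$. The steps of the algorithm of [6] are therefore steepest steps in our sense. Claim (i) recovers its shortest-path property, and Claims (ii) and (iii) are converses. □

## 6 Classification of Norms

### 6.1 Finiteness

**Theorem 6.1.** *Suppose that some weakly geodesic function has a full-dimensional polytope as its domain. Then $K$ is linearly isomorphic to a polytope with all vertices in $\{0,\pm1\}^n$. In particular, there are only finitely many such norms in each dimension, up to linear isometry.*

*Proof.* By Theorem 4.2 (iii), the hyperplanes parallel to the facets of the domain are admissible. Choose $n$ linearly independent facet normals of dual norm one, and use them as coordinate functions. The claim follows from Lemma 2.2 (iii). □

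### 6.2 Permutation-Invariant Norms

A function is *separable* if it has the form $\sum_i\varphi_i(p(i))$.

**Theorem 6.2.** *Let $n\ge4$, and let $\|\cdot\|$ be invariant under permutations of the coordinates. The following are equivalent.*

(a) *Every separable polyhedral concave function is geodesic.*

(b) *The function $p\mapsto-\|p\|_1$ is geodesic.*

(c) *The norm is a positive multiple of $\|\cdot\|_{\mathrm L}$, $\|\cdot\|_{\mathrm M}$, $\|\cdot\|_\infty$, or $\|\cdot\|_1$.*

*For such a norm, the finite-valued geodesic functions are exactly the finite-valued members of the corresponding class in Table 1.*

*Proof.* The implication (c) ⇒ (a) and the last assertion follow from Theorem 5.2, and (a) ⇒ (b) is trivial. Assume (b). By Theorem 3.3, all coordinate subspaces are admissible. This hypothesis and conclusion (c) are both invariant under passing to the dual norm.

[Integrality] Scale the norm so that $\|\chi_i\|_*=1$, and put $\gamma=\|\chi_i\|\ge1$. By Lemma 2.2 (iii), applied to both norms, $K$ is a polytope with vertices in $\{0,\pm1\}^n$, and $K^\circ$ has vertices in $\{0,\pm\gamma\}^n$. Some vertex of $K$ and some vertex of $K^\circ$ have inner product one. Hence $1\in\gamma\mathbb Z$, and so $\gamma=1$.

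[Signs] Suppose that a vertex $v$ of $K$ and a vertex $b$ of $K^\circ$ both have components of both signs. By permutation invariance, we may assume $v(1)=b(1)=1$ and $v(2)=b(2)=-1$. Exchanging the first two components of $v$ decreases $\langle b,v\rangle$ by four. This is impossible, since both values lie in $[-1,1]$. Passing to the dual norm if necessary, we may therefore assume that
$$
K=\operatorname{conv}\{\pm\chi_X\mid |X|\in\Sigma\},\qquad\text{where }\Sigma=\{|X|\mid X\ne\emptyset,\ \chi_X\in K\}.
$$
Note that $1\in\Sigma$.

[Sections] Let $K_m$ be the intersection of $K$ with the subspace of the first $m$ coordinates. By Lemma 2.2 (i), the integrality argument applies to $K_m$. As $K$ contains no integer vector with both signs, $K_m$ is the convex hull of those $\pm\chi_X$ in that subspace with $|X|\in\Sigma$. Moreover, its polar has integral vertices.

Let $\ell$ be the largest element of $\Sigma$ not exceeding $m$. If $2\le\ell<m$, then the characteristic vectors of the $\ell$-subsets span $\mathbb R^m$. Hence $\mathbf 1/\ell$ is a vertex of the polar of $K_m$, a contradiction. Thus $\ell\in\{1,m\}$ for every $m$. Consequently,
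$$
\Sigma=\{1\}\qquad\text{or}\qquad\Sigma=\{1\}\cup\{k,k+1,\dots,n\}\quad\text{for some }2\le k\le n.
$$
The first case gives $\|\cdot\|_1$, and the case $k=2$ gives $\|\cdot\|_{\mathrm L}$.

[The case $k\ge3$] Work in $K_m$ with $m=\max\{k,4\}$, and let $U=\{p\in\mathbb R^m\mid p(1)=p(2)=0\}$.

If $k=3$, put $b=(-1,-1,2,2)/3$. Its maximum on $K_4$ is one, attained exactly on the segment between $\chi_{\{1,3,4\}}$ and $\chi_{\{2,3,4\}}$.

If $k\ge4$, put $b=(1,1,-\tau,\dots,-\tau)$ with $\tau=3/(2k-4)<1$, so that $\langle b,\mathbf 1\rangle=1/2$. Its maximum on $K_k$ is one, attained exactly on the segment between $\chi_1$ and $\chi_2$.

In both cases the segment misses $U$, so $\operatorname{dist}_*(b,U^\perp)<1$. Its midpoint $v$ satisfies $v-\mathbf 1/2\in U$, and $\mathbf 1\in K_m$. Hence $\operatorname{dist}(v,U)\le1/2$. This contradicts (A2). □

**Remark 6.3.** For $n\le2$, the same proof gives the same list. For $n=3$, it also leaves $\operatorname{conv}\{\pm\chi_i,\pm\mathbf 1\}$ and its polar, which are linear images of the cube and the octahedron.

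Permutation invariance cannot be dropped. If $V$ is split into blocks and a norm from Table 1 is chosen on each block, then their sum makes every coordinate subspace admissible, by (A1). We do not have a complete list of the norms without symmetry. □

### 6.3 Hyperplane Arrangements

Let $a_1,\dots,a_m$ be nonzero vectors spanning $\mathbb R^V$, and consider the functions
$$
g(p)=\sum_{e=1}^m\varphi_e(\langle a_e,p\rangle),\tag{6.1}
$$
where the $\varphi_e$ are univariate polyhedral concave functions. The dual objective functions of minimum cost flow problems have this form once one potential is fixed.

Every cell of (6.1) is parallel to a *flat*, that is, an intersection of some of the hyperplanes $a_e^\perp$. Every flat occurs for $-\sum_e|\langle a_e,p\rangle|$. By Theorem 3.3, this one function is geodesic if and only if all flats are admissible, and then all functions (6.1) are geodesic. We call the arrangement *geodesic* if this happens for some norm.

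**Lemma 6.4.** *If $\|u\|=\|a\|_*=1$, and both $\mathbb Ru$ and $a^\perp$ are admissible, then $|\langle a,u\rangle|\in\{0,\frac12,1\}$.*

*Proof.* We may assume $\theta=\langle a,u\rangle\in(0,1)$. For a unit vector $d$ with $\langle a,d\rangle=1$, the function $\varphi_d(t)=\|d+tu\|$ is at least $1+\theta t$, with equality at $t=0$. By Lemma 2.2 (ii), there is therefore a constant $c_d$ with
$$
\varphi_d(t)=1+t\quad(t\ge0),\qquad\varphi_d(t)=\max\{1,\,c_d-t\}\quad(t\le0).
$$
The triangle inequality gives $c_d\ge-1$.

By (A1) for $a^\perp$, we can write $u=\theta d+(1-\theta)l$ with such a $d$ and a unit vector $l\in a^\perp$. Then $\varphi_d(-1/\theta)=1/\theta-1$. Hence $\theta\le1/2$ and $c_d=-1$, so $\|d-2u\|=1$.

Suppose that $\eta=1-2\theta>0$. Applying (A1) again, we get $d-2u=\eta d'+(1-\eta)l'$ with unit vectors $d',l'$ and $\langle a,d'\rangle=1$. Then
$$
2+\eta=\eta\,\varphi_{d'}(2/\eta)=\|\eta d'+2u\|=\|d-(1-\eta)l'\|\le2-\eta,
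$$
a contradiction. □

**Theorem 6.5.**

(i) *The matroid of a geodesic arrangement is representable over every field of characteristic other than two. In particular, the arrangement has at most $n^2$ distinct hyperplanes, and this bound is attained.*

(ii) *An irreducible finite reflection arrangement is geodesic if and only if it is of type $A$, $B=C$, or $D$.*

*Proof.* [Proof of (i)] Normalize $\|a_e\|_*=1$. Consider two bases among the $a_e$ that differ by exchanging $a_e$ for $a_f$. Their common elements define a flat $\mathbb Ru$ with $\|u\|=1$. The ratio of their determinants is $\pm\langle a_e,u\rangle/\langle a_f,u\rangle$, which lies in $\{\pm\frac12,\pm1,\pm2\}$ by Lemma 6.4.

Any two bases are connected by exchanges. In the coordinates of a fixed basis, all nonzero maximal minors, and hence all nonzero entries, are thus signed integer powers of two. This matrix represents the same matroid over every field of characteristic other than two.

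By Kung's theorem [13], a simple matroid of rank $n$ representable over $\mathrm{GF}(3)$ and $\mathrm{GF}(5)$ has at most $n^2$ elements. The arrangement of $\Phi_B$ attains this bound, and it is geodesic by Proposition 5.1.

[Proof of (ii)] After a linear change of coordinates, each classical arrangement is contained in that of $\Phi_B$, and so it is geodesic.

By (i), the matroid of a geodesic arrangement is ternary. It therefore has no minor of rank two with five pairwise nonparallel elements. We exhibit such a minor for each remaining type in the classification of finite reflection groups [10].

- The types $I_2(k)$ with $k\ge5$, including $G_2$, are such minors themselves. The types $H_3$ and $H_4$ contain $I_2(5)$.
- For $F_4$, restrict the roots to the flat $\{(s,t,t,t)\}$. The restrictions include $s$, $t$, $s+t$, $s-t$, and $(s+3t)/2$.
- For $E_6$, contract all simple roots except the branch node $\alpha_4$ and its neighbor $\alpha_2$ of degree one. The pairs of coefficients of $(\alpha_2,\alpha_4)$ in the roots include $(1,0)$, $(0,1)$, and $(1,1)$. They also include $(1,2)$ and $(2,3)$, which come from the highest roots of $D_4$ and $E_6$. The types $E_7$ and $E_8$ contain $E_6$. □

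For a root system $\Phi$, the cells of $-\sum_{\alpha\in\Phi}|\langle\alpha,p\rangle|$ are defined by root inequalities. This function is thus L-concave over $\Phi$, that is, its negative is L-convex in the sense of [11]. Theorem 6.5 shows that, for an exceptional root system, it is not geodesic for any norm.
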